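# A Local Poincaré Inequality and Consistent Nyquist-Rate Sampling on Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited signal on a large graph can be recovered from few nodes. However, the known ways to choose a nearly minimal, stable set of nodes inspect the whole graph and start over when it changes. Graphon methods avoid starting over, but only for dense graphs. We show that nearly minimal sampling is a local problem. A single randomized rule produces stable sampling sets, at any rate above the Nyquist rate, on all finite graphs and all their sparse limits. Its stability constant is arbitrarily close to the best one that global optimization can guarantee. All but an $\exp(-\rho^{\Omega(1)})$ fraction of its decisions agree with those of a rule of radius $\rho$, so its output converges along every Benjamini–Schramm convergent sequence. We assume no degree bound, eigengap, cluster structure or amenability. The main tool is a Poincaré inequality on a locally constructed set. The same method selects $(1+\varepsilon)k$ stable samples for $k$ frequencies in nearly linear time.

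## 1 Introduction

Measuring a signal at every node of a large network is often too costly. If the signal is a combination of $k$ low graph frequencies, then $k$ well-chosen nodes determine it. Finding such nodes appears to be a global task, because the frequencies depend on the entire network. This paper asks how much of the network a node must see to decide whether it should be measured.

**Graph limits.** Le, Ruiz and Jegelka (2024) proposed solving the sampling problem once, on a limit object, and reusing the solution on the graphs that converge to it. They used graphons, which are limits of dense graphs. Many networks are sparse, including the citation graphs in their experiments, and a sparse sequence has the zero graphon as its limit. The appropriate limit is then the local limit of Benjamini and Schramm (2001). In this setting the number of frequencies in a band typically grows in proportion to the number of nodes.

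**Stable sampling.** A set $S$ of nodes is *$\ell$-stable* for a signal space if every signal $X$ in that space satisfies
$$\sum_{x\in S}|X(x)|^2\ge \ell\,\|X\|^2 .$$
Least squares then recovers $X$ from its samples and amplifies noise by at most $\ell^{-1/2}$. The proportion of frequencies in the band is the *Nyquist rate*. No stable set has smaller density.

**Problem 1.** Find one procedure that gives stable sets near the Nyquist rate on all graphs, and whose output converges whenever the graphs do.

**Current limitations.** Gaussian elimination and greedy methods choose nodes one at a time by global computations (Chen et al., 2015; Anis et al., 2016). Independent sampling is fast, but its guarantee requires order $k\log k$ nodes (Puy et al., 2018), which is vacuous when $k$ is proportional to the graph size. Approximating a global solution is not enough either, since a single missed eigenvector destroys stability.

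**Contributions.** We solve Problem 1 for local limits.

1. We prove a Poincaré inequality for any invertible positive operator, on a set built by local message passing (Theorem 1). The inequality holds exactly, with no exceptional subspace.
2. We obtain one sampling rule for all finite graphs and their limits (Theorem 2). The rule is consistent and is insensitive to small edits (Theorem 3).
3. We show that its tradeoff between rate and stability cannot be improved, even by global algorithms. We also show that no rule of bounded radius has the same guarantees (Propositions 4 and 5).
4. We select $(1+\varepsilon)k$ stable samples in nearly linear time, without computing eigenvectors (Theorem 6).

### 1.1 Related Work

**Sampling on graph limits.** Pesenson (2008) derived uniqueness sets from Poincaré inequalities. Le et al. (2024), Parada-Mayorga and Ribeiro (2024), and Führ and Ghandehari (2025) developed graphon versions and consistency results for dense sequences.

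**Restricted invertibility.** On a *single finite graph*, the existence of sets with our constants is known. It follows from Ravichandran (2016, Theorem 1.7 and Proposition 3.4); see also Marcus, Spielman and Srivastava (2022). Those constructions are sequential and global. Our contribution is that the same constants are attained locally.

We use the barrier potential of Batson, Spielman and Srivastava (2012). Random barrier steps with probabilities given by a resolvent appear in Lee and Sun (2015), Cohen, Musco and Pachocki (2016), and Dolbeault and Chkifa (2023). The new ingredient is a hierarchy of truncated barriers, each of which repairs the errors of the previous one.

**Infinite-dimensional selection.** Landau (1967) identified the critical density in Euclidean space. Bownik and van Velthoven (2024) construct frames near it on abelian groups by reducing to finite matrices. Determinantal processes give uniqueness at the critical density, but no stability bound (Lyons, 2003).

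The paving conjecture of Popa and Vaes (2015), whose proof was announced by OpenAI (2026), also concerns selection on limit objects. It allows an exceptional subspace of small trace, so it does not directly give stability for all signals. We do not use it.

## 2 Preliminaries

### 2.1 Graph Signal Processing

**Setup.** Graphs $G=(V,\mathcal E)$ are simple and locally finite, and signals are elements of $\ell^2(V)$. The normalized Laplacian $L$ satisfies $0\preceq L\preceq2$. For an operator $N$ and a set $U\subseteq V$, we write $N_U$ for the compression of $N$ to $\ell^2(U)$. Inverses and other functions of $N_U$ are computed on $\ell^2(U)$ and then extended by zero. We write $X_U=1_UX$.

**Paley–Wiener spaces.** The space $PW_\lambda(G)$ is the range of the projection $P_\lambda=1_{[0,\lambda]}(L)$.

### 2.2 Signal Processing on Sparse Graph Limits

**Local limits.** Finite graphs $G_n$ *converge locally* to a random rooted graph $(G,o)$ if, for each radius, the ball around a uniform node of $G_n$ converges in law to the ball around $o$. Every such limit is *unimodular*, meaning that
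$$\mathbb E\sum_x f(G,o,x)=\mathbb E\sum_x f(G,x,o)$$
for all isomorphism-invariant measurable $f\ge0$. Finite graphs with a uniform root and all Cayley graphs are also unimodular.

**Trace and density.** Give the nodes i.i.d. random labels. An operator is *equivariant* if it depends measurably on the labeled graph, respects isomorphisms, and has essentially bounded norm. These operators form a von Neumann algebra with the faithful normal trace $\tau(N)=\mathbb E N_{oo}$ (Aldous and Lyons, 2007, Section 5). On a graph with $n$ nodes we may allow all bounded random matrices, with $\tau(N)=\mathbb E\operatorname{Tr}N/n$.

The density of a set is $\operatorname{dens}S=\mathbb P(o\in S)$. The Nyquist rate is $\nu_G(\lambda)=\tau(P_\lambda)$. On a finite graph these equal $\mathbb E|S|/n$ and $\dim PW_\lambda/n$.

## 3 Sampling Theory for Sparse Graph Limits

Two large sparse graphs with the same limit have no natural correspondence between their nodes. What they can share is a rule for choosing nodes.

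**Definition 1 (Sampling rule).** A *rule* assigns a set of nodes to each labeled graph, measurably and compatibly with isomorphisms. It has *radius* $\rho$ if the decision at each node depends only on the labeled ball of radius $\rho$ around that node.

Rules are also called factors of i.i.d. A rule of radius $\rho$ can be evaluated in $O(\rho)$ rounds of message passing.

**Problem 2.** Given a Nyquist rate $d$ and a budget $s>d$, how much stability can be guaranteed by a rule that is uniformly approximable by rules of bounded radius?

For $0<d<s<1$, the answer is
$$\ell^*(d,s)=\Big(\sqrt{s(1-d)}-\sqrt{d(1-s)}\Big)^2=\sin^2\big(\arcsin\sqrt s-\arcsin\sqrt d\big).$$
This is also the threshold when arbitrary global selection is allowed.

## 4 Main Results

### 4.1 Local Poincaré inequality and sampling near the Nyquist rate

**Theorem 1 (Local Poincaré inequality).** *Fix $b\ge1$ and $\varepsilon\in(0,1)$. On any unimodular random graph, let $A$ be an invertible equivariant operator that does not depend on the labels, with $0\preceq A\preceq b$. The algorithm of Section 5 produces equivariant sets $S_1\subseteq S_2\subseteq\cdots$, with union $S$, such that:*

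*(a) Almost surely, $\|X\|^2\le\langle X,AX\rangle$ for every $X\in\ell^2(V)$ that vanishes on $S$.*

*(b) $\operatorname{dens}S\le(1+\varepsilon)\,\tau(A^{-1})$.*

*(c) $\operatorname{dens}(S\setminus S_j)\le\varepsilon2^{-j}\,\tau(A^{-1})$.*

*(d) Whether $x\in S_j$ depends only on the labels and entries of $A$ within $(2jb/\varepsilon)^C$ steps of $x$. Here steps follow nonzero entries of $A$, and $C$ is an absolute constant.*

The proof is in Appendix B. For example, take $A=(L^2+\mu)/(\lambda^2+\mu)$ with $\lambda,\mu>0$. Then (a) is Pesenson's inequality $\|X\|\le\lambda^{-1}\|LX\|$ for signals supported outside $S$. A different choice of $A$ gives the sampling theorem.

**Theorem 2 (One rule for all graphs).** *Fix a bandwidth $\lambda\ge0$, a margin $\eta>0$, rates $0<d<s<1$, and $0<\ell<\ell^*(d,s)$. There are rules $S_1\subseteq S_2\subseteq\cdots$, with union $S$, and a constant $C$, all depending only on these parameters, such that on every finite graph and every unimodular random graph:*

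*(a) $S$ is almost surely $\ell$-stable for $PW_\lambda(G)$.*

*(b) If $\nu_G(\lambda+\eta)\le d$, then $\operatorname{dens}S\le s$.*

*(c) $S_j$ has radius at most $Cj^C$, and $\operatorname{dens}(S\setminus S_j)\le C2^{-j}$.*

The proof is in Appendix C. The margin is not an eigengap assumption: eigenvalues in $(\lambda,\lambda+\eta]$ are allowed, and they simply count toward $d$.

By (c), a number of rounds independent of the graph gets any prescribed proportion of the decisions right. On $n$ nodes, take $j=\lceil\log_2(Cn^2)\rceil$. Then polylogarithmically many rounds compute *all* of $S$ with probability at least $1-1/n$.

### 4.2 Convergence and optimality of sampling sets

**Theorem 3 (Consistency and transfer).** *Let $S$ be the rule of Theorem 2.*

*(a) If $G_n\to(G,o)$ locally, then the marked graphs $(G_n,S(G_n))$ converge locally in law to $(G,o,S(G))$. If also $\nu_G(\lambda+\eta)<d$, then $S$ has density at most $s$ on $G$ and on $G_n$ for all large $n$.*

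*(b) Let finite graphs $G,G'$ have the same labels on their common nodes. Consider the common nodes whose balls of radius $Cj^C$ are identical in the two graphs. The expected number of these at which $S(G)$ and $S(G')$ differ is at most $C2^{-j}(|V|+|V'|)$.*

Since $\nu_G$ is right-continuous, part (a) applies at every rate $s\in(\nu_G(\lambda),1)$ for suitable $d$ and $\eta$. Thus the Nyquist rate of the limit governs stable sampling on every sequence that converges to it. By part (b), on graphs of bounded degree, $o(n)$ insertions or deletions change $o(n)$ samples in expectation.

The next two results, proved in Appendix D, explain the form of Theorem 2.

**Proposition 4 (The constant is sharp).** *Let $0<d<s<1$ and $\ell>\ell^*(d,s)$. There are a finite graph $G$ and $\lambda,\eta>0$ with $\nu_G(\lambda+\eta)\le d$ such that no set of at most $s|V|$ nodes is $\ell$-stable for $PW_\lambda(G)$.*

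**Proposition 5 (Bounded radius is impossible).** *Let $\lambda=1/2$, $\eta=1/4$, $d=1/16$, $s=1/8$ and $\ell>0$. No rule of bounded radius satisfies both (a) and (b) of Theorem 2.*

## 5 Algorithm

Let $T$ be the set of unsampled nodes and let $R=(A_T-t)^{-1}$. Raising the barrier $t$ increases $R$ at rate $R^2$. Sampling a node $x$ removes it from $T$ and decreases $R$ by $Re_xe_x^\top R/R_{xx}$. If every node samples itself at rate $R_{xx}$, the two effects cancel in expectation, with no global normalization.

The difficulty is that $R$ ceases to be local when an eigenvalue approaches the barrier. We therefore truncate the resolvent, which lets a few eigenvalues cross. A second level follows behind with a slightly lower barrier and a finer truncation, and so on. The proof shows that the extra samples taken by successive levels decay geometrically.

**Parameters.** Put $\theta=\varepsilon/10$, $t_*=1+\theta$, $c_0=1+4\theta$, and for $j\ge1$,
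$$\sigma_j=\theta\Big(1-\frac1j\Big),\qquad \gamma_j=\frac{\theta}{j(j+1)},\qquad \kappa_j=\frac{\theta\gamma_j^2}{8},\qquad c_j=1+3\theta+\frac{\theta}{j+1}.$$
Note that $\sigma_{j+1}-\sigma_j=c_{j-1}-c_j=\gamma_j$. Let $h_j$ be the largest number of the form $t_*2^{-i}$, $i\in\mathbb N$, that is at most $\theta\kappa_j/4$.

Set $g_j(z)=1/\max(z,\kappa_j)$. Choose a real polynomial $q_j$ with
$$\left|\frac{q_j(z)^2}{g_j(z)}-\frac{c_j+c_{j-1}}2\right|\le\frac{\gamma_j}4\qquad\text{on }[-2,b+1].\tag{1}$$
On this interval $\sqrt{g_j}$ is $\kappa_j^{-3/2}$-Lipschitz and at least $(b+1)^{-1/2}$. Jackson's theorem therefore gives $\deg q_j\le(2jb/\varepsilon)^{O(1)}$.

**Procedure.** The label of a node is a unit-intensity Poisson process of points $(t,u)\in(0,t_*]\times(0,\infty)$. All levels use the same labels. Level $j$ starts with $T_j(0)=V$ and divides $(0,t_*]$ into rounds of length $h_j$. In the round $(t^-,t^+]$, it does the following.

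1. Set $U_j=T_j(t^-)$ and $H_j=A_{U_j}+\sigma_j-t^+$, an operator on $\ell^2(U_j)$.
2. Compute the rates $r_j(x)=\big(q_j(H_j)^2\big)_{xx}$, which are zero outside $U_j$. Set $\bar r_j(x)=\max_{i\le j}r_i(x)$, taking $r_i$ from the level-$i$ round that contains the present round.
3. Obtain $T_j(t^+)$ from $U_j$ by removing every $x$ whose label has a point in $(t^-,t^+]\times(0,\bar r_j(x)]$.

The output of level $j$ is $S_j=V\setminus T_j(t_*)$.

**Runtime analysis.** The rates can be estimated by random projections. When the Nyquist rate is small, we first thin the nodes by independent sampling. Appendix E proves the following.

**Theorem 6.** *Let $G$ have $n\ge2$ nodes and $m$ edges, let $\varepsilon,\eta\in(0,1)$, and suppose we are given $k\in[1,n]$ with $k\ge\dim PW_{\lambda+\eta}(G)$. There is a randomized algorithm using*
$$(m+n)\,\eta^{-1}\operatorname{poly}(\varepsilon^{-1}\log n)$$
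*arithmetic operations that, with probability at least $1-1/n$, returns a set of at most $(1+\varepsilon)k$ nodes that is $c\,\varepsilon^2k/n$-stable for $PW_\lambda(G)$. Here $c>0$ is an absolute constant.*

The order $\varepsilon^2k/n$ cannot be improved in general, by Proposition 4 with $s=(1+\varepsilon)d$.

**Scope.** Theorems 2 and 6 also apply to dense graphs, but Theorem 3 concerns local convergence and makes no claim about cut-norm convergence. The polynomial exponents are not optimized, and we report no experiments.

## Appendix A. Additional Background

We use the following standard properties of a finite trace (see Fack and Kosaki, 1986). For matrices they are elementary. They also hold for operators on $\ell^2(U)$ when $U$ is an equivariant set. Write $\operatorname{rk}N$ for the trace of the projection onto the closed range of $N$.

- **(T1)** If $N\preceq N'$ and $f$ is continuous and nondecreasing, then $\tau f(N)\le\tau f(N')$.
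- **(T2)** If $f$ is continuous and $f(0)=0$, then $\tau f(N^*N)=\tau f(NN^*)$.
- **(T3)** Multiplying an operator on either side does not increase its rank. If $N$ is injective on the range of a projection $\Pi$, then $\tau\Pi\le\operatorname{rk}N$.

Applying (T3) to $1_S$ and $P_\lambda$ shows that every equivariant stable set has density at least $\nu_G(\lambda)$.

We also use block inversion. If $M$ is positive and invertible on $\ell^2(U)$, $R=M^{-1}$, and $B\subseteq U$, then
$$(M_{U\setminus B})^{-1}=R-R(R_B)^{-1}R\preceq R.\tag{2}$$

## Appendix B. Poincaré Inequality

For each round of level $j$, define
$$Y_j=(\kappa_j-H_j)_+,\qquad M_j=H_j+Y_j\succeq\kappa_j,\qquad R_j=M_j^{-1}=g_j(H_j).$$
Thus $Y_j$ measures the violation of the barrier, and $R_j$ is the truncated resolvent. We regard these objects as functions of $t$ that are constant on rounds. Integrals are over $(0,t_*]$ unless limits are shown.

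The spectrum of $H_j$ lies in $[-2,b+1]$, so (1) gives
$$c_j(R_j)_{xx}\le r_j(x)\le c_{j-1}(R_j)_{xx}.\tag{3}$$
The proofs of (a)–(c) use only (3) and the fact that the rates are fixed before the Poisson points of their round are revealed.

### B.1 One round of simultaneous sampling

**Lemma B.1.** *Let $M\succeq\kappa>0$ be equivariant on $\ell^2(U)$, let $R=M^{-1}$, and let $0<\alpha\le\kappa$. Conditionally on information that determines the graph, $U$ and $M$, put each $x\in U$ into $B$ independently, with equivariant probabilities $p_x\ge\alpha R_{xx}$. For $\beta\ge0$ and $\phi(y)=(y-\beta)_+$,*
$$\tau\phi\big((M_{U\setminus B})^{-1}\big)\le\tau\phi(R)-\alpha(1-\alpha/\kappa)\,\tau\big(R\phi(R)\big).$$

*Proof.* The operator $Q=I-R^{1/2}(R_B)^{-1}R^{1/2}$ is an orthogonal projection on $\ell^2(U)$. By (2), $(M_{U\setminus B})^{-1}=R^{1/2}QR^{1/2}$. Since $QRQ-\beta\preceq Q\phi(R)Q$, properties (T2) and (T1) give
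$$\tau\phi\big((M_{U\setminus B})^{-1}\big)=\tau\phi(QRQ)\le\tau\big(Q\phi(R)\big)=\tau\phi(R)-\tau\big((R_B)^{-1}R\phi(R)\big).\tag{4}$$

Let $\Delta$ be diagonal with entries $\alpha1_B(x)/p_x$. These entries are at most $1/R_{xx}\le\|M\|$. Expanding $((R_B)^{-1}-\Delta)R_B((R_B)^{-1}-\Delta)\succeq0$ gives
$$(R_B)^{-1}\succeq2\Delta-\Delta R\Delta.$$
Write $\mathbb E'$ for the conditional expectation. Then $\mathbb E'\Delta=\alpha$, and by independence,
$$\mathbb E'[\Delta R\Delta]=\alpha^2R+\operatorname{diag}\big(\alpha^2(p_x^{-1}-1)R_{xx}\big)\preceq\alpha^2R+\alpha.$$
Hence $\mathbb E'(R_B)^{-1}\succeq\alpha-\alpha^2R\succeq\alpha(1-\alpha/\kappa)$ on $\ell^2(U)$. The operator $R\phi(R)$ is positive and is fixed by the conditioning, so we may substitute this bound into (4). ∎

### B.2 The potential of one level

Put $\beta_1=0$ and $\beta_{j+1}=2/\gamma_j$, and note that $\beta_j<1/\kappa_j$. Let $\Pi_j$ be the spectral projection of $R_j$ for $(\beta_j,\infty)$. Define
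$$\Phi_1=\tau(A^{-1}),\qquad \Phi_j=\frac{\beta_j^2}{\theta}\int\tau\Pi_j\,dt\quad(j\ge2).$$

**Lemma B.2.** *For every $j$ and $t$,*
$$\int\tau(R_j^2\Pi_j)\,dt\le\frac{2\Phi_j}\theta,\qquad \tau Y_j(t)\le\frac{3\kappa_j^2\Phi_j}{\theta}.$$
*Moreover, $\int\tau R_1\,dt\le(1+2\theta)\Phi_1$.*

*Proof.* Drop the index $j$, put $\phi(y)=(y-\beta)_+$, and let
$$\psi(z)=\phi(g(z))+\kappa^{-2}(\kappa-z)_+ .$$
This is $(1/z-\beta)_+$ for $z\ge\kappa$, continued to the left by its tangent line at $\kappa$. It is nonnegative and convex, with subgradient $-g(z)^21_{\{g(z)>\beta\}}$. In particular, $\psi(z)+z/\kappa^2$ is nondecreasing. Set
$$\Psi_i=\tau\psi\big(A_{T(ih)}+\sigma-ih\big).$$

*Moving the barrier.* In the round $(ih,(i+1)h]$ we have $\Psi_i=\tau\psi(H+h)$. By convexity,
$$\tau\phi(R)+\kappa^{-2}\tau Y=\tau\psi(H)\le\Psi_i+h\,\tau(R^2\Pi).\tag{5}$$

*Sampling.* Given the past, the nodes of $U$ are removed independently. By (3) and $hR_{xx}\le\theta/4$, the probability for node $x$ is at least
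$$1-e^{-(1+3\theta)hR_{xx}}\ge(1+3\theta)(1-\theta/4)hR_{xx}\ge(1+2\theta)hR_{xx}.$$
So Lemma B.1 applies with $\alpha=(1+2\theta)h$, for which $\alpha(1-\alpha/\kappa)\ge(1+\theta)h$.

Let $U^+$ be the remaining set. Apply (T1) to the function $\psi(z)+z/\kappa^2$ and the inequality $H_{U^+}\preceq M_{U^+}$. Since $M_{U^+}\succeq\kappa$, this and Lemma B.1 give
$$\Psi_{i+1}=\tau\psi(H_{U^+})\le\tau\phi\big((M_{U^+})^{-1}\big)+\kappa^{-2}\tau Y\le\tau\psi(H)-(1+\theta)h\,\tau\big(R\phi(R)\big).$$

*Summing over rounds.* For $y>\beta$,
$$y^2-(1+\theta)y(y-\beta)\le-\frac\theta2y^2+\frac{\beta^2}\theta.$$
Together with (5), this yields
$$\Psi_{i+1}-\Psi_i\le-\frac{\theta h}2\,\tau(R^2\Pi)+\frac{\beta^2h}\theta\,\tau\Pi.$$
At level $1$ we have $\beta=0$ and $\Psi_0\le\tau(A^{-1})$, because $\psi(z)\le1/z$ for $z>0$. At level $j\ge2$ we have $\Psi_0=0$, because $A+\sigma_j\succeq\gamma_{j-1}>1/\beta_j$. In both cases, for every $i$,
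$$\Psi_i+\frac\theta2\int_0^{ih}\tau(R^2\Pi)\,dt\le\Phi_j.$$

This proves the first claim. The right side of (5) is then at most $\Phi_j+2\Phi_j/\theta\le3\Phi_j/\theta$, which proves the second. For $j=1$ we have $\phi(R)=R$, and integrating (5) gives
$$\int\tau R_1\,dt\le(t_*+2h_1/\theta)\Phi_1\le(1+2\theta)\Phi_1.\qquad∎$$

### B.3 Comparison of consecutive levels

A node lies outside $T_j(t)$ exactly when its label has a point below the graph of $\bar r_j$ by time $t$. Since $\bar r_{j+1}\ge\bar r_j$ and the time grids are nested, we have $S_j\subseteq S_{j+1}$ and $U_{j+1}(t)\subseteq U_j(t)$.

The next lemma is the key step. It bounds the rank of the excess of $R_{j+1}$ over $R_j$ in terms of level $j$ alone. Thus the repairs made at level $j+1$ do not feed back into this bound.

**Lemma B.3.** *For every $j\ge1$, we have $\Phi_{j+1}\le\gamma_j\Phi_j/2$ and $\operatorname{dens}(S_{j+1}\setminus S_j)\le\gamma_j^2\Phi_j$.*

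*Proof.* Fix $t$. Unprimed symbols refer to level $j$ and primed symbols to level $j+1$. Let $Z=(Y-\gamma/2)_+$. By Markov's inequality and Lemma B.2,
$$\operatorname{rk}Z\le\frac{2\tau Y}\gamma\le\frac{6\kappa^2\Phi}{\theta\gamma}\le\delta,\qquad\text{where }\delta:=\frac{\theta\gamma^3\Phi}{10}.$$
The finer round ends no later than the coarser one, so $H'\succeq H_{U'}+\gamma$. Also $H=M-Y$ and $Y\preceq Z+\gamma/2$. Therefore
$$H'+Z_{U'}\succeq M_{U'}+\gamma/2.\tag{6}$$

The projection $\Pi'$ is the spectral projection of $H'$ for $(-\infty,\gamma/2)$. By (6), $Z_{U'}$ is injective on its range, so $\tau\Pi'\le\delta$. Since $t_*\le1.1$,
$$\Phi'\le\frac{4t_*\delta}{\theta\gamma^2}\le\frac{\gamma\Phi}2.$$

Next define
$$E=R'-(M'+Z_{U'})^{-1}=R'Z_{U'}(M'+Z_{U'})^{-1}.$$
Then $0\preceq E\preceq R'$ and $\operatorname{rk}E\le\delta$. By $M'\succeq H'$, (6) and (2),
$$(M'+Z_{U'})^{-1}\preceq(M_{U'})^{-1}\preceq R.$$
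Hence $R'\preceq R+E$. By (3),
$$\bar r_{j+1}(x)-\bar r_j(x)\le\big(r_{j+1}(x)-r_j(x)\big)_+\le c_jE_{xx}.\tag{7}$$

Let $\Pi_E$ be the range projection of $E$. We have $R'\preceq\beta'+R'\Pi'$, so Cauchy–Schwarz gives
$$\tau E\le\tau(\Pi_ER')\le\frac{2\delta}\gamma+\sqrt{\delta\,\tau(R'^2\Pi')}.$$

A node of $S_{j+1}\setminus S_j$ has a Poisson point between the graphs of $\bar r_j$ and $\bar r_{j+1}$. Both rates are fixed at the start of each round, so the expected number of such points equals the expected area between the graphs. By (7), Cauchy–Schwarz in $t$, and Lemma B.2,
$$\operatorname{dens}(S_{j+1}\setminus S_j)\le c_j\int\tau E\,dt\le1.4\left(\frac{2t_*\delta}\gamma+\sqrt{\frac{2t_*\delta\Phi'}{\theta}}\right)\le\gamma^2\Phi.\qquad∎$$

### B.4 Proof of Theorem 1

Lemma B.3 gives $\Phi_j\le2^{1-j}\Phi_1$. Since $\gamma_i\le\theta/2$,
$$\operatorname{dens}(S\setminus S_j)\le\sum_{i\ge j}\gamma_i^2\Phi_i\le\theta^22^{-j}\Phi_1.$$
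This proves (c).

Counting Poisson points at level $1$ gives
$$\operatorname{dens}S_1\le c_0\int\tau R_1\,dt\le(1+4\theta)(1+2\theta)\Phi_1.$$
Hence $\operatorname{dens}S\le(1+6\theta+9\theta^2)\Phi_1\le(1+\varepsilon)\Phi_1$, which proves (b).

Let $T=V\setminus S$. In the last round of level $j$ we have $T\subseteq U_j$ and $H_j\succeq-Y_j$. Since $t_*-\sigma_j\ge1$, it follows that $1-A_T\preceq(Y_j)_T$ on $\ell^2(T)$. By (T1) and Lemma B.2,
$$\tau\big((1-A_T)_+\big)\le\tau Y_j(t_*)\longrightarrow0\qquad(j\to\infty).$$
The trace is faithful, so $A_T\succeq1$ almost surely. This proves (a).

Finally, $r_i(x)=\|q_i(H_i)e_x\|^2$ depends only on $A$ and $U_i$ within $\deg q_i$ steps of $x$. Running levels $1,\dots,j$ in order therefore uses information from at most
$$\sum_{i\le j}\frac{t_*}{h_i}\deg q_i\le(2jb/\varepsilon)^C$$
steps away. This proves (d). ∎

## Appendix C. Sampling and Consistency

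### C.1 Proof of Theorem 2

Choose $\ell'\in(\ell,\ell^*(d,s))$, and set
$$a_0=\sqrt{d\ell'},\qquad a_1=\sqrt{(1-d)(1-\ell')}.$$
Then $a_1-a_0=\cos(\arcsin\sqrt d+\arcsin\sqrt{\ell'})>\sqrt{1-s}$. Put $v=a_0/(a_1-a_0)$. For an operator $0\preceq K\preceq1$, define
$$A=\frac{1+v-K}{v+\ell'}.\tag{8}$$
The inequality $A_T\succeq1$ is equivalent to $K_T\preceq1-\ell'$. By convexity of $z\mapsto1/(1+v-z)$ on $[0,1]$,
$$\tau(A^{-1})\le(v+\ell')\left(\frac{\tau K}v+\frac{1-\tau K}{1+v}\right).\tag{9}$$
The right side is increasing in $\tau K$. At $\tau K=d$ it equals
$$1+\frac{a_0^2}v-\frac{a_1^2}{1+v}=1-(a_1-a_0)^2<s.$$
So we can fix $\varepsilon,\xi\in(0,1)$ such that $(1+\varepsilon)\tau(A^{-1})\le s$ whenever $\tau K\le d+\xi$, and such that $(1-\ell')/(1-\xi)\le1-\ell$.

Choose a polynomial $p$ with $0\le p\le1$ on $[0,2]$, with $p\ge1-\xi$ on the part of this interval up to $\lambda$, and with $p\le\xi$ on the part beyond $\lambda+\eta$. Apply Theorem 1 with $K=p(L)$ and $b=(1+v)/v$. None of these choices depends on the graph.

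Since $K\succeq(1-\xi)P_\lambda$, the set $T=V\setminus S$ almost surely satisfies
$$\|P_\lambda1_TP_\lambda\|=\|1_TP_\lambda1_T\|\le\frac{1-\ell'}{1-\xi}\le1-\ell.$$
This is (a). Part (b) follows from $\tau K\le\nu_G(\lambda+\eta)+\xi$.

For (c), note that $\tau(A^{-1})\le(v+\ell')/v$ on every graph. Moreover, the row of $A$ at $x$ is supported in, and determined by, the ball of radius $\deg p+1$ around $x$. Now apply Theorem 1(c) and (d). ∎

### C.2 Proof of Theorem 3

Part (b) follows from Theorem 2(c), because $S_j(G)$ and $S_j(G')$ agree at the nodes in question.

For (a), each $S_j$ has bounded radius, so $(G_n,S_j(G_n))$ converges locally in law to $(G,o,S_j(G))$. Let $\mathcal B_r(x)$ denote the ball of radius $r$ around $x$. If $|\mathcal B_{2r}(o)|\le N$, then $|\mathcal B_r(x)|\le N$ for every $x\in\mathcal B_r(o)$. Unimodularity therefore gives, on each $G_n$ and on $G$,
$$\mathbb P\big(\mathcal B_r(o)\text{ meets }S\setminus S_j\big)\le\mathbb P\big(|\mathcal B_{2r}(o)|>N\big)+NC2^{-j}.$$
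Local convergence makes the ball sizes tight. Choosing first $N$ and then $j$ makes this bound uniformly small, which proves convergence of the marked graphs.

The quantities $(L^i)_{oo}$ are bounded local functions, so the spectral measures converge weakly. As $[0,\lambda+\eta]$ is closed,
$$\limsup_n\nu_{G_n}(\lambda+\eta)\le\nu_G(\lambda+\eta)<d.$$
Theorem 2(b) completes the proof. ∎

## Appendix D. Optimality

### D.1 Proof of Proposition 4

Choose $d'\in(0,d)$ with $\ell^*(d',s)<\ell$. Let $G_i$ be non-bipartite $D_i$-regular Ramanujan graphs on $n_i$ nodes whose degrees and girths tend to infinity (Lubotzky et al., 1988). Their adjacency matrices $\mathsf A_i$ satisfy
$$\|\mathsf A_i/D_i-\mathbf 1\mathbf 1^\top/n_i\|\le2/\sqrt{D_i}.\tag{10}$$
Let $W_i=\mathsf A_i/\sqrt{D_i}$, and let $Q_i$ be the coordinate projection onto an arbitrary set of $\lfloor sn_i\rfloor$ nodes.

Expand $\tau(W_i\Delta_1\cdots W_i\Delta_r)$ over closed walks, where each $\Delta_a$ is $I$ or $Q_i$. Once the girth exceeds $r$, every such walk traces a tree, so the sum vanishes for odd $r$. For even $r$, walks with fewer than $r/2$ distinct edges contribute $O_r(1/D_i)$. Each remaining walk is specified by a noncrossing pairing of its steps and an embedding of the corresponding plane tree.

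Allowing all homomorphisms of that tree changes the sum by $O_r(1/D_i)$. Now remove leaves one at a time using (10). Up to $o(1)$, each pairing contributes the product, over the vertices of its tree, of the average diagonal weight at that vertex. This is the mixed-moment formula for a standard semicircular element and a free projection of trace $s$ (Nica and Speicher, 2006, Lecture 14).

Choose $a$ so that the semicircle law gives mass $d'$ to $[a,\infty)$. The operator $P_i=1_{[a,\infty)}(W_i)$ projects onto $PW_{\lambda_i}(G_i)$, where $\lambda_i=1-a/\sqrt{D_i}$. Approximate the indicator function by polynomials in $L^{2r}$ of the semicircle law, and apply Hölder's inequality for traces. This shows that $(P_i,Q_i)$ converges in moments to a pair of free projections $(P,Q)$ of traces $d'$ and $s$.

The continuous part of the law of $PQP$ has as its support the interval with endpoints
$$\big(\sqrt{s(1-d')}\pm\sqrt{d'(1-s)}\big)^2$$
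(Voiculescu, 1987). The lower endpoint is $\ell^*(d',s)\in(0,\ell)$. So for large $i$, the operator $P_iQ_iP_i$ has an eigenvalue in $(0,\ell)$, and the chosen set is not $\ell$-stable.

We may choose the most stable set of its size in each $G_i$. Hence for large $i$ no set of at most $sn_i$ nodes is $\ell$-stable. Also $\tau P_i<d$ for large $i$, and a sufficiently small $\eta$ adds no eigenvalues to the band. ∎

### D.2 Proof of Proposition 5

Suppose that such a rule has radius $\rho$. Let $G$ be a $D$-regular graph on $n$ nodes with girth greater than $2\rho+2$, where $D\ge256$ is large. Chebyshev's inequality gives
$$\nu_G(3/4)\le16\,\tau\big((I-L)^2\big)=16/D\le d.$$
So the rule outputs some fixed set $S_0$ with $|S_0|\le n/8$ with probability $p>0$.

The graph induced on $T=V\setminus S_0$ has average degree at least $3D/4$. It therefore has a unit adjacency eigenvector $u$ with eigenvalue $\mu\ge3D/4$. Extend $u$ by zero. Give the edges inside $T$ the sign $+1$, and give all other edges independent uniform signs. The signed adjacency matrix $\mathsf A^\pm$ satisfies
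$$\mathbb E\|(\mathsf A^\pm-\mu)u\|^2=\sum_{x\in S_0}\sum_{y\sim x}u(y)^2\le D.$$
Fix a signing for which this squared norm is at most $D$, and let $G'$ be its two-fold lift (Bilu and Linial, 2006).

The unit vector $u'=(u,-u)/\sqrt2$ vanishes on the preimage $S_0'$ of $S_0$, and $\|(\mathsf A_{G'}-\mu)u'\|^2\le D$. Outside $PW_{1/2}(G')$ all adjacency eigenvalues are below $D/2$. Hence $X=P_{1/2}u'$ satisfies $\|X-u'\|^2\le16/D$. It follows that $\|X_{S_0'}\|^2\le16/D$ and $\|X\|^2\ge1-16/D$. For large $D$, the set $S_0'$ is not $\ell$-stable.

It remains to see that the rule outputs $S_0'$ with positive probability. A labeling of $G'$ gives two labels to each node of $G$. By $n$ applications of Cauchy–Schwarz, with probability at least $p^{2^n}$, all $2^n$ ways of choosing one label per node make the rule output $S_0$ on $G$. Balls of radius $\rho$ in $G'$ project isomorphically onto balls in $G$. So on this event the output on $G'$ is $S_0'$, contradicting (a). ∎

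## Appendix E. Nearly Linear Time

We prove Theorem 6. Each event said to have high probability can be given failure probability at most $1/(10n)$ by adjusting absolute constants.

**Step 1: independent thinning.** This step follows Spielman and Srivastava (2011) and Puy et al. (2018).

Let $\xi=(\varepsilon/2n)^C$ for a large absolute $C$. Choose a polynomial $p$ on $[0,2]$ with $0\le p\le1$, with $p\ge3/4$ up to $\lambda$, and with $p\le\xi$ beyond $\lambda+\eta$. Degree $O(\eta^{-1}\log(1/\xi))$ suffices: take a constant-accuracy Jackson approximation of degree $O(1/\eta)$, and compose it with a majority polynomial of degree $O(\log(1/\xi))$. Put $F=p(L)$. At most $k$ eigenvalues of $F$ exceed $\xi$, so $\operatorname{Tr}F^2\le2k$.

By the Johnson–Lindenstrauss lemma, applying $F$ to $O(\log n)$ random vectors gives estimates $w_x\in[(F^2)_{xx},2(F^2)_{xx}]$ with high probability. Keep each node independently with probability
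$$\pi_x=\min\{1,\Lambda(w_x+k/n)\},\qquad\Lambda=C\log n.$$
Let $V'$ be the set of kept nodes, $n'=|V'|$, and $W=\operatorname{diag}(1_{V'}/\pi)$.

The matrix $FWF$ is a sum of independent positive terms, and its mean is $F^2\preceq I$. The nonconstant terms have norm at most $1/\Lambda$. By the matrix Bernstein inequality (Tropp, 2012) and the scalar Chernoff bound, with high probability
$$\|FWF-F^2\|\le\tfrac14,\qquad n'\le10\Lambda k.$$
Since $\|W\|\le\max\{1,n/(\Lambda k)\}$, we also have $n'\|W\|\le10n$.

Every $X\in PW_\lambda$ can be written as $X=FX'$ with $\|X'\|\le\frac43\|X\|$. Put $J=W^{1/2}F$ and $y=JX'=W^{1/2}X\in\ell^2(V')$. Then $\|J\|^2\le5/4$, and
$$\|y\|^2\ge\|X\|^2-\tfrac14\|X'\|^2\ge\tfrac12\|X\|^2.\tag{11}$$
If $n'\le k$, return $V'$, which is $k/(2n)$-stable by (11). Otherwise continue.

**Step 2: the operator on $V'$.** Set
$$v=\frac{\varepsilon k}{10n'},\qquad\ell'=\frac{\varepsilon v}{10},\qquad N=\lceil32/\ell'\rceil,\qquad K=I-(I-JJ^\top/2)^N,$$
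and define $A$ on $\ell^2(V')$ by (8). Then $\|A\|=O(\varepsilon^{-1}\log n)$ and $N=O(\varepsilon^{-2}\log n)$.

At most $k$ eigenvalues of $JJ^\top$ exceed $n\xi^2$. So $\operatorname{Tr}K\le k+Nn^2\xi^2\le(1+\varepsilon/10)k$. By (9),
$$\operatorname{Tr}A^{-1}\le(1+\varepsilon/10)(1+\varepsilon/5)k.$$
Theorem 1, with accuracy $\varepsilon/10$, gives $S\subseteq V'$ with $\mathbb E|S|\le(1+\varepsilon/2)k$ and $K_T\preceq1-\ell'$, where $T=V'\setminus S$.

**Step 3: stability.** We have $z(1-z/2)^N\le2/N$ on $[0,2]$. Together with (11), this gives
$$\|(I-K)^{1/2}y\|^2\le\frac2N\|X'\|^2\le\frac8N\|y\|^2\le\frac{\ell'}4\|y\|^2.$$
Consequently,
$$\sqrt{\ell'}\,\|y\|\le\|(I-K)^{1/2}y_T\|+\|y_S\|\le\tfrac12\sqrt{\ell'}\,\|y\|+2\|y_S\|.$$
Thus $\|y_S\|^2\ge\ell'\|y\|^2/16$, and
$$\|X_S\|^2\ge\frac{\ell'}{32\|W\|}\|X\|^2\ge\frac{\varepsilon^2k}{32000\,n}\|X\|^2.$$

**Step 4: implementation.** By Markov's inequality, $|S|\le(1+\varepsilon)k$ with probability at least $\varepsilon/4$. Make $O(\varepsilon^{-1}\log n)$ independent runs and keep the smallest output. Stop each run at level $j=O(\log(n/\varepsilon))$. By Theorem 1(c), with high probability $S_j=S$ in every run.

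In each round of level $i$, estimate all rates $\|q_i(H_i)e_x\|^2$ to relative error $\gamma_i/8$, using $O(\gamma_i^{-2}\log(n/\varepsilon))$ fresh random vectors. The slack in (1) ensures that such estimates satisfy (3). For the analysis, replace any failed estimate by the exact rate, and use exact rates beyond level $j$. Appendix B applies to this process, and with high probability its first $j$ levels coincide with the implemented ones.

The total number of multiplications by $A$ is $\operatorname{poly}(\varepsilon^{-1}\log n)$. Each one uses $O(N\deg p)$ multiplications by $L$, at cost $O(m+n)$ each. This gives the stated running time. ∎
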